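# An Oracle Inequality for PCA with Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probel and Tropp showed that joint thresholding finds $k$ good factors on $s$ variables when the dominant singular vectors of the data decay. This paper describes a polynomial-time variant that also competes with every other family of $k$ orthonormal factors. If the family has effective support size $\kappa$, and all but $r\ge k$ squared singular values of the data lie a relative distance $\gamma$ below those of the family, then we capture its energy within a factor $1+r\kappa/(\gamma ks)$, up to a prescribed tolerance. For data of rank $r$, the coefficient of $r\kappa/(ks)$ is asymptotically optimal as $r/k$ grows, assuming the Small-Set Expansion Hypothesis and P ≠ NP.

## 1 Competitors in sparse PCA

Let $X$ be a nonzero real $n\times p$ data matrix, and let $k\le s\le p$. Appending zero rows, we may assume $n\ge k$. A *frame* is a matrix with $p$ rows and orthonormal columns, $k$ of them unless we say otherwise. Sparsity-constrained PCA (SC.PCA) asks for the frame on $s$ variables that explains the most energy:

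$$\mathrm{OPT}_s=\max\ \|XW\|_{\mathrm F}^2\quad\text{subject to}\quad W^*W=\mathbf I_k\quad\text{and}\quad\|W\|_0\le s. \tag{1.1}$$

Here $\|W\|_0$ counts the nonzero rows. We write $\|\cdot\|$ for the spectral norm and $R(Y)$ for the sum of the Euclidean norms of the rows of $Y$.

Probel and Tropp [1] approach (1.1) by *joint thresholding*. They compute a frame $V$ of dominant right singular vectors, keep the variables that index its $s$ largest rows, and run PCA on those variables. Their main result [1, Thm. 2.3] states that the output satisfies

$$\|XW\|_{\mathrm F}\ \ge\ \|XV\|_{\mathrm F}-\frac{R(V)}{2\sqrt s}\,\|X\|. \tag{1.2}$$

This bound measures the output against a single competitor, namely $V$. A few strong dense directions can make it vacuous, even when the data have excellent sparse factors. One would prefer an *oracle inequality*, which compares the output with every frame $Y$ and charges only for the decay of $Y$.

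**Remarks.** Besides $R(Y)$, we use the *effective support size*

$$\kappa(Y)=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ YY^*\preceq D\}.$$

This is the quantity behind the Pietsch factorization [2, 3]. Every frame satisfies

$$\kappa(Y)\le\|Y\|_0\quad\text{and}\quad\kappa(Y)\le R(Y)^2.$$

For the first bound, let $D$ project onto the support. For the second, take $D_{ii}=R(Y)\|y_{i,:}\|_2$ and apply Cauchy–Schwarz. When $k=1$, testing against the sign vector of $y$ shows that $\kappa(y)=\|y\|_1^2$.

### 1.1 Proposal

Section 2 presents an algorithm, SC.PCA by Reweighted Thresholding (SC.PCA.RT), that runs in time polynomial in the size of the data and in $1/\varepsilon$. Its output is feasible for (1.1). We establish the following.

1. Against the competitor $V$, the relative error in (1.2) can be squared. This needs no assumption on the data.

2. Let $Y$ be any frame. Suppose that $\sigma_{r+1}(X)^2\le(1-\gamma)\,\sigma_k(XY)^2$ for some $r\ge k$ and $\gamma\in(0,1]$. Then
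$$(1+\varepsilon)^2\|XW\|_{\mathrm F}^2\ \ge\ \Big[1+\frac{r}{\gamma k}\cdot\frac{\kappa(Y)}{s}\Big]^{-1}\|XY\|_{\mathrm F}^2 .$$
An analog of (1.2) also holds for $Y$. The algorithm is not told $Y$, $r$, or $\gamma$.

3. For $k=1$, suppose that at most $r$ squared singular values exceed $(1-\eta)\mathrm{OPT}_m$. Then $\lceil rm/\eta\rceil$ variables suffice to reach $(1-\eta)\mathrm{OPT}_m$ in polynomial time. The leading singular vectors may be dense, and their singular values may be arbitrarily large.

4. With unlimited time, the factor $r/(\gamma k)$ could be replaced by one. For data of rank $r$ with $r/k$ large, the factor $r/k$ is asymptotically the best possible in polynomial time, assuming the Small-Set Expansion Hypothesis and P ≠ NP (Section 3).

## 2 Reweighted SC.PCA

Throughout, $A=X^*X$. Eigenvalues and singular values are listed in decreasing order and padded with zeros where needed. Figure 1 states the algorithm. It applies joint thresholding to the data after the columns have been reweighted by a semidefinite program (SDP).

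---

**Input.** A matrix $X$; integers $k\le s\le p$; a tolerance $\varepsilon\in(0,1)$.

**Output.** A frame $W$ with at most $s$ nonzero rows.

**Threshold**$(\Omega)$, for a positive diagonal matrix $\Omega$. Let $U$ contain $k$ dominant left singular vectors of $X\Omega^{1/2}$. Let $S$ index the $s$ largest rows of $X^*U$. Return a frame supported on $S$ that maximizes the explained energy.

**Trial**$(r,\nu)$. Set
$$\theta=\sigma_{r+1}(X)^2,\qquad \delta=\frac{r\nu}{ks},\qquad \tau=\frac{\varepsilon\nu}{1+\theta/(\varepsilon\delta)}.$$
Find a feasible pair $(Z,D)$, with $D\succ0$, that is within $\tau$ of optimal for
$$\max\ \operatorname{tr}((A-\theta\mathbf I)Z)-\delta\operatorname{tr}D\quad\text{subject to}\quad 0\preceq Z\preceq\mathbf I,\ \ \operatorname{tr}Z\le k,\ \ Z\preceq D,\ \ D\text{ diagonal}. \tag{2.1}$$
Let $W'=\text{Threshold}(\Omega)$, where $\Omega^{-1}=\mathbf I+s^{-1}(\operatorname{tr}D)\,D^{-1}$. The trial *succeeds* if $\|XW'\|_{\mathrm F}^2\ge\nu$.

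1. Set $W=\text{Threshold}(\mathbf I)$.
2. For each $r=k,\dots,p$, run Trial$(r,(1+\varepsilon)\|XW\|_{\mathrm F}^2)$ repeatedly until it fails. After each success, replace $W$ by $W'$.

**Figure 1:** SC.PCA BY REWEIGHTED THRESHOLDING (SC.PCA.RT)

---

### 2.1 Implementation issues

As in [1], we treat singular value decompositions as exact. The SDP is solved only approximately.

**Number of trials.** If $x_i$ is the $i$th column of $X$, the output $W'$ of Threshold satisfies

$$\|XW'\|_{\mathrm F}^2\ \ge\ \sum\nolimits_{i\in S}\|U^*x_i\|_2^2. \tag{2.2}$$

Indeed, the left side is the sum of the $k$ largest squared singular values of the submatrix indexed by $S$. So Step 1 captures at least $(s/p)\|XV\|_{\mathrm F}^2$. Each success multiplies the energy by at least $1+\varepsilon$, and each $r$ has one failure. Hence there are $O(p+\varepsilon^{-1}\log p)$ trials.

**Cost of a trial.** The program (2.1) is strictly feasible, and we may restrict it to $\delta\operatorname{tr}D\le k\|A\|$. The ratios of $\delta$ and $\tau$ to $\|A\|$ are bounded below by inverse polynomials in $p$ and $1/\varepsilon$. Standard methods therefore complete a trial in polynomial time.

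### 2.2 Analysis of algorithm

The first lemma shows that thresholding captures any feasible point of (2.1) that has low rank.

**Lemma 2.1** *Let $(Z,D)$ be feasible for (2.1), with $D\succ0$ and $\operatorname{rank}Z\le r$, where $k\le r\le p$. Form $W'$ from $D$ as in Figure 1. Then*

$$\operatorname{tr}(AZ)\le\Big[1+\frac{r\operatorname{tr}D}{ks}\Big]\|XW'\|_{\mathrm F}^2 .$$

*Proof.* Let $a_j=\sigma_j(X\Omega^{1/2})^2$. The diagonal entries of $\Omega$ lie in $[0,1]$, and they sum to at most $s$ because $\Omega\preceq sD/\operatorname{tr}D$. By the choice of $S$ and (2.2),

$$\sum\nolimits_{j\le k}a_j=\sum\nolimits_i\Omega_{ii}\|U^*x_i\|_2^2\le\sum\nolimits_{i\in S}\|U^*x_i\|_2^2\le\|XW'\|_{\mathrm F}^2 .$$

Write $Z=GG^*$, where $G$ has $r$ columns. The constraint $Z\preceq D$ means that $G^*D^{-1}G\preceq\mathbf I_r$. So $H=\Omega^{-1/2}G$ satisfies

$$H^*H\preceq G^*G+s^{-1}(\operatorname{tr}D)\,\mathbf I_r .$$

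Von Neumann's trace inequality now yields

$$\operatorname{tr}(AZ)=\|X\Omega^{1/2}H\|_{\mathrm F}^2\le\sum\nolimits_{j\le r}a_j\lambda_j(Z)+\frac{\operatorname{tr}D}{s}\sum\nolimits_{j\le r}a_j .$$

The first sum is at most $\sum_{j\le k}a_j$, since $0\preceq Z\preceq\mathbf I$ and $\operatorname{tr}Z\le k$. The second is at most $(r/k)\sum_{j\le k}a_j$. □

Apply Lemma 2.1 with $Z=YY^*$ and $r=k$, and let $\operatorname{tr}D$ decrease to $\kappa(Y)$. This gives a benchmark that ignores computation.

**Corollary 2.2** *Every frame $Y$ satisfies $\mathrm{OPT}_s\ge[1+\kappa(Y)/s]^{-1}\|XY\|_{\mathrm F}^2$.*

Next, we show that a failed trial leaves behind a certificate. Fix $r$, and let $\theta=\sigma_{r+1}(X)^2$. For $E\succeq0$, define

$$\Lambda(E)=\sum\nolimits_{j\le k:\ \lambda_j(A-E)\ge\theta}\lambda_j(A-E).$$

**Lemma 2.3** *If Trial$(r,\nu)$ fails, there is a matrix $E\succeq0$ with all diagonal entries equal to $(1+\varepsilon)\delta$ and with $\Lambda(E)\le(1+\varepsilon)\nu$.*

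*Proof.* We first reduce the rank of the computed matrix $Z$. Let $V_r$ contain $r$ dominant eigenvectors of $A$, and let $P$ be the orthogonal projector onto the range of $Z^{1/2}V_r$. Set $Z'=Z^{1/2}PZ^{1/2}$. Then

$$\operatorname{rank}Z'\le r,\qquad 0\preceq Z'\preceq Z,\qquad (Z-Z')V_r=0.$$

Since $A-\theta\mathbf I$ is negative semidefinite on the orthogonal complement of $V_r$, we have $\operatorname{tr}((A-\theta\mathbf I)(Z-Z'))\le0$. Thus $(Z',D)$ is also feasible and within $\tau$ of optimal. The frame $W'$ depends only on $D$, so Lemma 2.1 applies to $Z'$. Because the trial failed,

$$\operatorname{tr}(AZ')-\delta\operatorname{tr}D<\nu. \tag{2.3}$$

Let $g$ be the optimal value of (2.1). Dualize the constraint $Z\preceq D$. Slater's condition holds, so there is an optimal multiplier $E_0\succeq0$. The Lagrangian is bounded in $D$ only if every diagonal entry of $E_0$ equals $\delta$. Maximizing over $Z$ gives

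$$g=\sum\nolimits_{j\le k}(\lambda_j-\theta)_+,\qquad\text{where }\lambda_j=\lambda_j(A-E_0).$$

Put $\beta=\varepsilon\delta$, and let $q$ count the indices $j\le k$ with $\lambda_j\ge\theta+\beta$. Since $\operatorname{tr}(E_0Z')\le\operatorname{tr}(E_0D)=\delta\operatorname{tr}D$,

$$g-\tau\le\operatorname{tr}((A-E_0-\theta\mathbf I)Z')\le\sum\nolimits_{j\le q}(\lambda_j-\theta-\beta)+\beta\operatorname{tr}Z'\le g-q\beta+\beta\operatorname{tr}Z'.$$

Therefore $\operatorname{tr}Z'\ge q-\tau/\beta$. It follows that

$$\operatorname{tr}(AZ')-\delta\operatorname{tr}D\ \ge\ g-\tau+\theta\operatorname{tr}Z'\ \ge\ \sum\nolimits_{j\le q}\lambda_j-\tau(1+\theta/\beta)\ =\ \sum\nolimits_{j\le q}\lambda_j-\varepsilon\nu .$$

Take $E=E_0+\beta\mathbf I$. Then $\Lambda(E)=\sum_{j\le q}(\lambda_j-\beta)$, and (2.3) completes the argument. □

One certificate controls all competitors at once.

**Lemma 2.4** *Let $E\succeq0$, and let $Y$ be a frame with $\ell\le k$ columns. Suppose that $\theta\le(1-\gamma)\sigma_\ell(XY)^2$ with $\gamma\in(0,1]$. Then*

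$$\Lambda(E)\ge\|XY\|_{\mathrm F}^2-\gamma^{-1}\operatorname{tr}(Y^*EY).$$

*If $\operatorname{tr}(Y^*EY)\le\sigma_\ell(XY)^2-\theta$, the factor $\gamma^{-1}$ may be omitted.*

*Proof.* For $j\le\ell$, put $\mu_j=\sigma_j(XY)^2$ and $d_j=\mu_j-\lambda_j(Y^*(A-E)Y)$. The $d_j$ are nonnegative, and they sum to $\operatorname{tr}(Y^*EY)$. By interlacing, $\lambda_j(A-E)\ge\mu_j-d_j$.

If $\lambda_j(A-E)\ge\theta$, the index $j$ contributes at least $\mu_j-d_j$ to $\Lambda(E)$. Otherwise it contributes zero, and $d_j>\mu_j-\theta\ge\gamma\mu_j$. In both cases, the contribution is at least $\mu_j-d_j/\gamma$. Under the additional hypothesis, the second case cannot occur. Finally, indices $j>\ell$ contribute nonnegative amounts. □

We arrive at the main result.

**Theorem 2.5 (SC.PCA.RT Algorithm)** *Let $W$ be the output of the algorithm, and let $V$ contain the dominant right singular vectors from Step 1. Then*

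$$\|XW\|_{\mathrm F}^2\ \ge\ \|XV\|_{\mathrm F}^2-\frac{R(V)^2}{4s}\,\|X\|^2. \tag{2.4}$$

*Moreover, let $Y$ be any frame, and suppose that $k\le r\le p$ and $\gamma\in(0,1]$ satisfy*

$$\sigma_{r+1}(X)^2\le(1-\gamma)\,\sigma_k(XY)^2. \tag{2.5}$$

*Then*

$$(1+\varepsilon)^2\|XW\|_{\mathrm F}^2\ \ge\ \Big[1+\frac{r}{\gamma k}\cdot\frac{\kappa(Y)}{s}\Big]^{-1}\|XY\|_{\mathrm F}^2, \tag{2.6}$$

$$(1+\varepsilon)\,\|XW\|_{\mathrm F}\ \ge\ \|XY\|_{\mathrm F}-\sqrt{\frac{r}{\gamma k}}\cdot\frac{R(Y)}{2\sqrt s}\,\|XY\|. \tag{2.7}$$

*If also $\sigma_k(XY)^2-\sigma_{r+1}(X)^2\ge\frac{r\kappa(Y)}{ks}\|XY\|_{\mathrm F}^2$, then (2.6) holds with $\gamma$ replaced by one.*

*Proof.* In Step 1, $X^*U=V\Sigma$, where $\Sigma$ lists the top $k$ singular values. By [1, Lem. 2.1], a decreasing nonnegative sequence obeys $\sum_{i>s}a_i^2\le(\sum_ia_i)^2/(4s)$. Apply this fact to the row norms of $V\Sigma$, and use (2.2). The energy after Step 1 is at least

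$$\|V\Sigma\|_{\mathrm F}^2-\frac{R(V\Sigma)^2}{4s}\ \ge\ \|XV\|_{\mathrm F}^2-\frac{R(V)^2}{4s}\,\|X\|^2.$$

Later steps only increase the energy, so (2.4) holds.

Set $T=(1+\varepsilon)^2\|XW\|_{\mathrm F}^2$. The last trial with the given $r$ failed at a level $\nu\le(1+\varepsilon)\|XW\|_{\mathrm F}^2$. Lemma 2.3 supplies $E\succeq0$ with

$$E_{ii}\le\frac{rT}{ks}\quad\text{for all }i,\qquad\text{and}\qquad\Lambda(E)\le T.$$

Write $x=r\kappa(Y)/(ks)$. The definition of $\kappa$ gives $\operatorname{tr}(Y^*EY)\le xT$. Lemma 2.4 then implies $T\ge\|XY\|_{\mathrm F}^2-xT/\gamma$, which is (2.6).

For the last assertion, we may assume $T\le\|XY\|_{\mathrm F}^2$. Then $\operatorname{tr}(Y^*EY)\le x\|XY\|_{\mathrm F}^2\le\sigma_k(XY)^2-\theta$, and the second part of Lemma 2.4 applies.

To prove (2.7), rotate the columns of $Y$ so that $Y^*EY=\operatorname{diag}(e_1,\dots,e_k)$. This changes none of the quantities in the theorem. Put $\mu=\|XY\|^2$, and delete the columns with $e_j>\gamma\mu$. Each deletion costs at most $\mu$ in energy and does not decrease the smallest singular value of $XY$. Apply Lemma 2.4 to the remaining columns, or use $\Lambda(E)\ge0$ if none remain:

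$$T\ \ge\ \|XY\|_{\mathrm F}^2-\sum\nolimits_j\min\{\mu,\,e_j/\gamma\}\ \ge\ \|XY\|_{\mathrm F}^2-\sqrt{\mu/\gamma}\,\sum\nolimits_j\sqrt{e_j}.$$

The last sum is the nuclear norm of $E^{1/2}Y$. Expand this matrix as a sum of rank-one terms, one for each row of $Y$, to get

$$\sum\nolimits_j\sqrt{e_j}\le\sum\nolimits_i\sqrt{E_{ii}}\,\|y_{i,:}\|_2\le R(Y)\sqrt{rT/(ks)}.$$

Let $b$ be the term subtracted in (2.7). We have shown that $\|XY\|_{\mathrm F}^2\le T+2b\sqrt T\le(\sqrt T+b)^2$. □

Three features of the theorem deserve comment.

**1) The singular vectors as competitor.** If the relative error in (1.2) is $e\le1$, then (2.4) replaces the factor $1-e$ by $\sqrt{1-e^2}$. The original algorithm of [1] also obeys (2.4): inequality (2.2) is valid for every set $S$, and the rows of $V\Sigma$ that it discards have total energy at most $\|X\|^2R(V)^2/(4s)$. So the loss decays like $1/s$, rather than at the rate $s^{-1/2}$ that [1, Sec. 5] suggests may be intrinsic.

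**2) Other competitors.** The bound (2.7) has the form of (1.2), but it asks nothing of the singular vectors of $X$. Dense directions enter only through their number $r$, and only through the ratio $r/k$. When $r=O(k)$ and $\gamma$ is constant, we match Corollary 2.2 up to a constant factor in $s$. This supports, in one precise sense, the expectation in [1, Sec. 1.1] that many factors are easier to find than one.

**3) Sparse competitors.** Taking $Y$ to be exactly sparse gives a bicriteria approximation scheme.

**Corollary 2.6** *Let $\eta\in(0,1)$ and $m\ge k$, and run the algorithm with $\varepsilon=\eta^2/2$. Then $\|XW\|_{\mathrm F}^2\ge(1-\eta)\mathrm{OPT}_m$ in each of the following cases.*

*(i) Some frame attaining $\mathrm{OPT}_m$ satisfies (2.5), and $s\ge rm/(\gamma k\eta)$.*

*(ii) $k=1$, at most $r$ squared singular values of $X$ exceed $(1-\eta)\mathrm{OPT}_m$, and $s\ge rm/\eta$.*

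*Proof.* Let $Y$ attain $\mathrm{OPT}_m$, so $\kappa(Y)\le m$. Use (2.6) in case (i), and the last assertion of Theorem 2.5 in case (ii). Finally, $(1+\varepsilon)^2(1+\eta)\le(1-\eta)^{-1}$. □

## 3 When the bounds are sharp

For data of rank $r$, condition (2.5) holds with $\gamma=1$. We examine (2.6) at both ends of the range of $r/k$.

### 3.1 Data of minimal rank

If $X=V^*$, where $V$ is a frame with $p=2s$ rows of equal norm, then $\mathrm{OPT}_s\le k/2$. The right side of (2.4) also equals $k/2$, so its constant is exact.

Now take $k=r=1$ and fix $x>0$. Let $X=(1,t,\dots,t)$, with $N$ copies of $t=\sqrt{x/s}$. Then $\mathrm{OPT}_s\le1+x$. Let $y$ be the positive unit vector whose last $N$ entries equal $\sqrt{xs}/N$. As $N\to\infty$ and then $s\to\infty$, we have $\kappa(y)/s\to x$ and $|Xy|^2\to(1+x)^2$. Thus no algorithm can improve the factor $1+\kappa/s$ in this case.

### 3.2 Data of larger rank

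We use the Small-Set Expansion Hypothesis [4] in the following standard form; see [5] and [6, Sec. 4].

**Hypothesis 3.1** *For each $\eta>0$ there is $\alpha>0$ for which it is NP-hard to distinguish these cases, given a symmetric doubly stochastic $N\times N$ matrix $M$ with $\alpha N$ an integer.*

- *Yes: some $B\subset[N]$ with $|B|=\alpha N$ has $\mathbf 1_B^*M\mathbf 1_B\ge(1-\eta)|B|$.*
- *No: every $B\subset[N]$ with $|B|\le2\alpha N$ has $\mathbf 1_B^*M\mathbf 1_B\le\eta|B|$.*

For $\eta<1$, No instances exist only if $\alpha\le\eta$, as one sees by testing a random set of size $\min\{2\alpha N,N\}$.

**Theorem 3.2** *Assume Hypothesis 3.1, and fix $x>0$ and $c\in(0,1/4]$. For inputs $(X,k,s)$ with $r=\operatorname{rank}X$ and $c/2\le k/r\le c$, it is NP-hard to distinguish these cases.*

- *Yes: some frame $Y$ has $r\kappa(Y)/(ks)\le x$ and $\|XY\|_{\mathrm F}^2\ge1+(1-3c)x$.*
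- *No: $\mathrm{OPT}_s<1$.*

By (2.6), the problem would be solvable in polynomial time if $1-3c$ were replaced by any constant larger than one. The two thresholds meet as $r/k\to\infty$, for every value of $x$.

*Proof.* Let $L$ be a large integer depending on $c$ and $x$. The notation $o(1)$ refers to $L\to\infty$, uniformly in $M$. Apply the hypothesis with $\eta=L^{-4}$, and set

$$h=\lfloor c/\alpha\rfloor\ge5,\qquad r=N^h,\qquad k=rh\alpha(1-\alpha)^{h-1}.$$

Since $1-c\le(1-\alpha)^{h-1}\le1$, we have $c/2\le k/r\le c$. The rows of $X$ are indexed by tuples $\omega\in[N]^h$. The integer $k$ counts the tuples with exactly one entry in a given set of size $\alpha N$.

For $u\in[N]$, define a probability vector on tuples by

$$\pi_u(\omega)=\frac{N}{hr}\sum\nolimits_{l=1}^hM_{u\omega_l}\ \le\ N^{1-h}.$$

Take a list of $J$ vectors $\xi\in\{\pm1\}^r$ whose coordinates are unbiased and 4-wise independent under the uniform distribution on the list. Such a list can be built in time polynomial in $r$ [7]. Repeat it so that $L$ divides $J$ and $J\ge L^2r$. Let $F$ have the $NJ$ columns $f_{u,\xi}=(\xi_\omega\sqrt{\pi_u(\omega)})_\omega$. Define

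$$m=\alpha NJ,\qquad s=m/L\ge Lr,\qquad t^2=\frac{xr}{ks},\qquad X=\big[\,k^{-1/2}\mathbf I_r\quad tF\,\big].$$

The matrix $X$ has rank $r$ and polynomial size.

**The Yes case.** Let $F_B$ consist of the $m$ columns with $u\in B$, and put $g=M\mathbf 1_B\in[0,1]^N$. By pairwise independence, the rows of $F_B$ are orthogonal. The squared norm of row $\omega$ is

$$\frac{m}{h\alpha r}\sum\nolimits_lg(\omega_l)\ \ge\ (1-c)\,\frac mk\sum\nolimits_lg(\omega_l).$$

Let $\Gamma$ be the set of $k$ tuples with exactly one entry in $B$. For a random $\omega\in\Gamma$, that entry is uniform on $B$, where $g$ has mean at least $1-\eta$. Since $\sqrt g\ge g$, the rows in $\Gamma$ have average norm at least $(1-\eta)\sqrt{(1-c)m/k}$. Choose orthonormal $v_\omega\in\mathbb R^m$, for $\omega\in\Gamma$, so that each of these rows is a nonnegative multiple of its $v_\omega$.

Put $K=xks/r$, and define $b$ by $\sqrt k+b\sqrt m=\sqrt K$. For large $L$, we have $b\ge0$ and $b^2\le x/L$. Let $Y$ have the orthonormal columns $(\sqrt{1-b^2}\,\mathbf e_\omega,\ bv_\omega)$ for $\omega\in\Gamma$, where the second block sits on the variables of $F_B$.

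For $z\in\mathbb R^p$, let $z_1$ and $z_2$ be its restrictions to the $k$ and $m$ variables that $Y$ uses in the two blocks. Cauchy–Schwarz gives

$$\|Y^*z\|_2^2\le(\|z_1\|_2+b\|z_2\|_2)^2\le\sqrt K\,\big(\|z_1\|_2^2/\sqrt k+b\|z_2\|_2^2/\sqrt m\big).$$

The right side is a diagonal quadratic form with trace $K$. So $r\kappa(Y)/(ks)\le x$.

Next, sum the $k$ entries $(XY)_{\omega\omega}$, and note that $tb\sqrt m=x-\sqrt{xr/s}$. We obtain

$$\|XY\|_{\mathrm F}\ \ge\ \sqrt{1-b^2}+(1-\eta)\sqrt{1-c}\;tb\sqrt m\ =\ 1+x\sqrt{1-c}-o(1). \tag{3.1}$$

**The No case.** Let $W$ be feasible, and let $Q$ be a rank-$k$ orthogonal projector whose range contains the range of $XW$. Then $\|XW\|_{\mathrm F}^2$ is at most the sum of $x_i^*Qx_i$ over the support of $W$. The identity block contributes at most one. It remains to bound the sum of $f^*Qf$ over at most $s$ columns $f$ of $F$.

The function $\psi(\omega)=Q_{\omega\omega}$ takes values in $[0,1]$ and has mean $k/r$ over uniform $\omega$. Define

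$$\psi_1(v)=\frac1h\sum\nolimits_l\mathbb E[\psi(\omega)\mid\omega_l=v].$$

The centered conditional expectations given distinct coordinates are orthogonal. Hence

$$\|\psi_1-(k/r)\mathbf 1\|_2^2\le\frac Nh\operatorname{Var}\psi\le\frac{Nk}{hr}\le\alpha N. \tag{3.2}$$

For fixed $u$ and random $\xi$, the mean of $f_{u,\xi}^*Qf_{u,\xi}$ is $\sum_\omega\pi_u(\omega)\psi(\omega)=(M\psi_1)(u)$. By 4-wise independence, its variance is

$$2\sum\nolimits_{\omega\ne\omega'}Q_{\omega\omega'}^2\pi_u(\omega)\pi_u(\omega')\le2N^{1-h}.$$

Replacing $f^*Qf$ by its mean in all $NJ$ columns therefore incurs a total absolute error of at most $NJ\sqrt{2N^{1-h}}\le m\sqrt{2\eta}$. Here we used $h\ge5$ and $1/N\le\alpha\le\eta$.

Let $w(u)$ be the fraction of the $J$ columns with label $u$ that are selected. Both $w$ and $Mw$ lie in the polytope $\{z\in[0,1]^N:\sum_uz(u)\le\alpha N\}$. Its vertices are indicators of sets of size at most $\alpha N$. Two such sets satisfy

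$$\mathbf 1_B^*M\mathbf 1_{B'}\le\mathbf 1_{B\cup B'}^*M\mathbf 1_{B\cup B'}\le2\eta\alpha N.$$

By bilinearity, $\|Mw\|_2^2=w^*M(Mw)\le2\eta\alpha N$. Together with (3.2), this shows that the means of the selected columns add up to

$$J\,w^*M\psi_1\le sk/r+J\sqrt{2\eta}\,\alpha N=sk/r+m\sqrt{2\eta}.$$

Collecting terms,

$$\mathrm{OPT}_s\le1+t^2\big(sk/r+3m\sqrt\eta\big)\le1+x+\frac{6x}{cL}. \tag{3.3}$$

**The gap.** For every real $a$, we have $(1+ax)^2\ge(1+x)(1+(2a-1)x)$. With $a=\sqrt{1-c}\ge1-c$, the square of (3.1) exceeds (3.3) by a factor of at least $1+(1-2c)x-o(1)$. Fix $L$ so that this factor is strictly larger than $1+(1-3c)x$. Rescale $X$, and round its entries to polynomially many bits. Rounding preserves the strict gap, and it preserves the rank because $XX^*\succeq k^{-1}\mathbf I$ before rescaling. □

## 4 Previous algorithms and theory

We group the closest work by technique and indicate what we have borrowed.

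**1) Thresholding.** Our subroutine is the method of [1], with rows weighted by singular values. That weighting is essentially the low-rank step of Tian et al. [8], and the one-sided estimate (2.2) appears for $k=1$ in [6]. So (2.4) combines known ingredients; the main contributions are (2.6), (2.7), and Theorem 3.2.

For $k=1$, Chowdhury et al. [9] reach $\mathrm{OPT}_m-O(\eta\operatorname{tr}A)$ with $O(m/\eta^3)$ variables. Taking $r=\min\{p,\lfloor2\operatorname{tr}A/\mathrm{OPT}_m\rfloor\}$ and $\gamma=1/2$ in (2.6) gives this accuracy with $O(m/\eta)$ variables. Corollary 2.6 makes the error relative to $\mathrm{OPT}_m$, with no dependence on the trace.

**2) Enumeration in low dimension.** The algorithms of [10, 11] keep exactly $m$ variables, but their running time is exponential in the rank of the matrix or of its approximation. Dey, Mazumder, and Wang [12] split the spectrum at a threshold below the optimum, as we do. They obtain upper bounds from an integer program that is polynomial when the number $r$ of larger eigenvalues is fixed. This *threshold rank* also governs the subspace enumeration of Arora, Barak, and Steurer [13]. We replace the exponential cost in time by a linear cost in sparsity.

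**3) Convex relaxation.** The spectral constraints in (2.1) come from the Fantope relaxation [14]. Dey, Molinaro, and Wang [3] use Pietsch weights to sparsify frames, and they approximate the convex hull of the feasible set of (1.1) within $O(\sqrt{\log k})$. For $k=1$, Cifuentes and Li [15] study a related SDP and bound its gap in terms of the rank, including perturbations of low-rank-plus-identity matrices. Del Pia and Zhou [16] round the basic SDP and benefit when its solution has low rank.

**4) Guarantees for arbitrary spectra.** Chan et al. [6] give a $p^{-1/3}$ approximation for $k=1$, and Li and Xie [17] give ratios such as $1/\sqrt{ks}$ for (1.1). Iakovidis and Pensia [18] obtain a constant fraction of $\mathrm{OPT}_m$, for $k=1$, with $m^{O(\log m)}$ variables. Corollary 2.6(ii) uses fewer variables whenever $r$ is polynomial in $m$, while their bound remains useful when $r$ is much larger.

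**5) Hardness.** Under Hypothesis 3.1, the case $k=1$ has no constant-factor approximation [6]. Passing to tuples of about $1/\alpha$ vertices is a standard device in reductions from small-set expansion [5, 19].

**Summary.** The guarantee of joint thresholding extends from the singular vectors to every frame that satisfies (2.5), at the price of a factor $r/(\gamma k)$ in the number of variables. Our lower bound for this price is conditional, and it is tight only for $\gamma=1$ and large $r/k$. We do not know whether the factor $1/\gamma$ is needed. Solving (2.1) is also far more expensive than one truncated SVD, so a large-scale implementation remains to be developed.
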